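# Optimal masks in delay-based reservoir computers: doubled memory and a sharp nonlinear threshold for weak signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoryeva, Henriques, Larger, and Ortega proposed to design time-delay reservoir computers by maximizing a capacity formula derived from a discretized model. We compare that maximum with the true optimum, over input masks, of the delay differential equation. We assume a contracting kernel with nonzero linear feedback and input gains, independent symmetric inputs, and unregularized readouts. For linear tasks, weak signals, and an odd number $N$ of neurons, an optimal mask is obtained by one orthogonal projection and one polynomial factorization. With the kernel and the delay fixed, optimal weak signal recall extends to lag $2N$, up to a transition of bounded width, whereas the formula stops at lag $N$. For diagonal quadratic tasks and kernels with nonzero second input derivative, the formula errs in the opposite direction. It predicts that a bounded number of neurons suffices however small the signal amplitude $\sigma$ is, while the number really needed is asymptotic to $\log(1/\sigma)/(2\log\log(1/\sigma))$. In both cases the gap between predicted and true optimal capacity tends to one as the discretization step tends to zero.

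**Key Words:** Reservoir computing, time-delay reservoir, memory capacity, input mask, exponential polynomials, Padé approximation.

&nbsp;

A **time-delay reservoir (TDR)** [1, 15] processes a signal $z(t)$, $t\in\mathbb Z$, by sampling a solution of

$$\dot x(s)=-x(s)+f\big(x(s-\tau),I(s)\big). \tag{1}$$

Each period $((t-1)\tau,t\tau]$ is divided into $N$ slots of length $d=\tau/N$. In the $i$th slot the forcing $I$ equals $c_iz(t)$, where $\mathbf c\in\mathbb R^N$ is the **input mask**. The value of $x$ at the end of that slot is the **neuron value** $x_i(t)$, and the output is an affine function of $\mathbf x(t)=(x_1(t),\dots,x_N(t))$. We call this system the **device**.

Grigoryeva, Henriques, Larger, and Ortega [7] replace (1) by its Euler discretization, linearize the feedback, and expand the input dependence to some order $R$. The result is a vector autoregressive process of order one (VAR(1)), which we call the **model**. Its capacity has a closed form. They check this formula against simulations of the device and then maximize it over parameters and masks. The method is extended in [8]. We ask how close this maximum is to the best that the device can do.

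Later capacity computations for TDRs also rest on discretizations with $N$ state variables per delay [14, 17]. The total capacity of $N$ outputs is at most $N$ [6, 11]. For controllable linear systems with $N$ states, the memory curve does not even depend on the mask. This **mask neutrality** is proved by Ballarin, Grigoryeva, and Ortega [4], and an earlier version appears in [9]. Masks have been designed combinatorially [2], by gradient descent [10], and for robustness to state noise [12]. Clabaut et al. [5] analyze the delay equation directly, but leave its memory capacity for future work. We know of no earlier determination of the optimum over masks for the device.

We show that the device is not mask neutral, and that a mask adapted to the task doubles its weak signal memory. We also prove a lower bound on its linear response that holds for every mask and readout. That bound prevents small reservoirs from performing nonlinear tasks on weak signals, and we construct masks showing that it is asymptotically sharp. Both phenomena have the same cause: the Euler scheme replaces an exponential by a rational function of degree one, and thereby creates $N-1$ linear relations that the device does not satisfy.

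## 1 Results

### 1.1 The design problem and the transfer function

**Hypotheses.** The following assumptions hold throughout.

- We have $N\ge2$ and $0<d\le1$.
- The kernel $f$ is smooth, its derivatives of orders one to three are bounded, and $\sup|\partial_xf|<1$.
- At the unique equilibrium $x_0=f(x_0,0)$ we write $\beta:=\partial_xf(x_0,0)$ and $b_p:=\partial_I^pf(x_0,0)$. We assume $\beta\neq0$ and $b_1\neq0$.
- The input is $z(t)=\sigma\varepsilon(t)$. The $\varepsilon(t)$ are independent, identically distributed, and symmetric, with unit variance, all moments finite, and $\varepsilon(t)^2$ not constant.

An example is the Ikeda kernel $\eta\sin^2(x+\gamma I+\phi)$ with $|\eta|<1$, $\eta\gamma\sin(2x_0+2\phi)\ne0$, and Gaussian inputs. The hypotheses place us in the stable unimodal regime recommended in [7].

In this notation the model of [7] is the recursion

$$(1+d)\,\hat x_i(t)=\hat x_{i-1}(t)+d\Big(\beta\,\hat x_i(t-1)+\sum_{p=1}^R\frac{b_p}{p!}\,c_i^p\,z(t)^p\Big),\qquad \hat x_0(t):=\hat x_N(t-1), \tag{2}$$

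where $\hat x$ is the deviation from equilibrium. We always use the stationary solutions of (1) and (2).

**Optimal capacities.** A **task** $y$ is a nonconstant square integrable function of $\varepsilon(t),\varepsilon(t-1),\dots$ Its **capacity** is the largest squared correlation between $y$ and a readout $\mathbf w^\top\mathbf x(t)$. This is the capacity of [7] in the limit of vanishing ridge parameter, and it bounds from above the capacity at any positive ridge parameter.

We write $C_y(\sigma)$ for the supremum of the capacity of the device over all masks with $\|\mathbf c\|_\infty\le1$, and $C_y^{\rm VAR}(\sigma)$ for the same supremum in the model. Both are nondecreasing in $\sigma$, because only the product $\sigma\mathbf c$ enters the equations. The **weak signal limit** of $C_y(\sigma)$ as $\sigma\to0$ is denoted by $C_y(0^+)$. For the **recall task** $y=\varepsilon(t-h)$ we use the subscript $h$.

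**The transfer function.** To first order in $\sigma$, a centered readout of the device equals $\sigma b_1\sum_jT_j\,\varepsilon(t-j)$. Set $T_{\mathbf w,\mathbf c}(q):=\sum_jT_jq^j$, and give power series the $\ell^2$ norm of their coefficients. Define

$$a:=1-\beta q,\qquad \zeta:=e^{-ad},\qquad \Delta:=1-q\zeta^N,\qquad \Lambda:=\frac{1-\zeta}{a\Delta}.$$

Encode the readout and the mask as $W(X):=\sum_iw_iX^i$ and $M(X):=\sum_lc_lX^{N-l}$, and split their product as

$$WM=P_1+X^NP_0,\qquad \deg P_0,\ \deg P_1<N,\qquad P_1(0)=0. \tag{3}$$

We show in Appendix B that

$$T_{\mathbf w,\mathbf c}=\Lambda\cdot\big(P_0(\zeta)+qP_1(\zeta)\big). \tag{4}$$

The transfer function $\widetilde T_{\mathbf w,\mathbf c}$ of the model is obtained by replacing $\zeta$ everywhere with $\tilde\zeta:=1/(1+ad)$.

### 1.2 Linear tasks: optimal masks double the memory

Let $\mathcal V$ be the space of the functions (4), where $P_0$ and $P_1$ range over all real polynomials of degree less than $N$ with $P_1(0)=0$. Let $\mathcal V'$ be its hyperplane $P_1'(0)=0$. We denote orthogonal projections by $\Pi$.

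**Theorem 1.1 (Solution of the design problem).** *The space $\mathcal V$ has dimension $2N-1$. For a linear task $y=\sum_jL_j\varepsilon(t-j)$ with $L(q):=\sum_jL_jq^j$ of unit norm,*

$$\|\Pi_{\mathcal V'}L\|^2\le C_y(0^+)\le\|\Pi_{\mathcal V}L\|^2 .$$

*If $N$ is odd, the second inequality is an equality. In that case an optimal mask and readout are found by writing $\Pi_{\mathcal V}L$ in the form (4) and factoring $P_1+X^NP_0$ as in (3).*

*In contrast, there is a space $\widetilde{\mathcal V}$ of dimension $N$ such that $C_y^{\rm VAR}(\sigma)\le\|\Pi_{\widetilde{\mathcal V}}L\|^2$ for all $L$, $\sigma$, and $R$.*

Summing over the recall tasks gives, for odd $N$,

$$\sum_{h\ge0}C_h(0^+)=2N-1,\qquad\qquad \sum_{h\ge0}C^{\rm VAR}_h(\sigma)\le N .$$

Each individual mask still obeys the bound $N$ of [6], so the optimal mask must depend on the lag. The next result locates the additional memory.

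**Theorem 1.2 (Memory horizon).** *Let $\delta:=1-e^{-(1-|\beta|)\tau}$.*

**(i)** *There is an absolute constant $K_0$ such that, for all $\sigma>0$ and $0\le h\le2N-3$,*
$$C_h(\sigma)\ge1-K_0\,\delta^{-2}e^{10\tau}\big(|\beta|/2\big)^{2(2N-3-h)}.$$

**(ii)** *There are $K<\infty$ and $\kappa\in(0,1)$, depending only on $\beta$ and $\tau$, such that $C_h(0^+)\le K\kappa^{\,h-2N}$ for $h\ge2N$.*

**(iii)** *For all $\sigma>0$, all $R$, and $h\ge N$,*
$$C_h^{\rm VAR}(\sigma)\le\frac{5\tau+4}{h-N+1}.$$

Fix the kernel and the delay, take $h=\lfloor3N/2\rfloor$, and let $N\to\infty$. The Euler step tends to zero, the optimum of the formula tends to $0$, and the optimum of the device tends to $1$. Tuning the kernel does not help the formula, since (iii) is uniform in $f$.

The gap also occurs at a fixed small step. For $d=0.01$ and $h=\lfloor1.92N\rfloor$, the device's optimum tends to $1$ as $N\to\infty$, while that of the formula is eventually below $0.06$.

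**The size of the response.** Distant inputs can only be recalled by amplifying a small signal. The following bounds quantify this.

**Proposition 1.3.** **(i)** *There is an absolute constant $K_0$ such that, for all $\mathbf w$ and $\mathbf c$,*
$$\|T_{\mathbf w,\mathbf c}\|\ge\big(|\beta|d/K_0\big)^{2N}\,\|\mathbf w\|_1\|\mathbf c\|_1 .$$

**(ii)** *If $T=T_{\mathbf w,\mathbf c}$ satisfies $T_h^2\ge\|T\|^2/2$, then $\|T\|\le K^{h+1}\|\mathbf w\|_1\|\mathbf c\|_\infty/h!$, where $K$ depends only on $\beta$ and $\tau$.*

For a fixed kernel and delay and $h=2N-O(1)$, both bounds have the form $e^{-h\log h+O(h)}\|\mathbf w\|_1\|\mathbf c\|_\infty$. To leading order, recalling lag $h$ with about $h/2$ neurons therefore takes no more digits of precision than with any larger number.

### 1.3 Nonlinear tasks: a sharp threshold

A task is **purely nonlinear** if it is uncorrelated with every $\varepsilon(t-j)$. The **diagonal quadratic tasks** $y=\sum_{j=0}^hQ_j\,\varepsilon(t-j)^2$ have this property. They include the benchmarks simulated in [7].

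**Theorem 1.4.** **(i)** *Every purely nonlinear task satisfies*
$$C_y(\sigma)\le K_f\,\sigma^2\big(K_0/(|\beta|d)\big)^{4N},$$
*where $K_0$ is absolute and $K_f$ depends only on $f$ and the input law.*

*Now fix the delay $\tau$, a kernel with $b_2\neq0$, and a diagonal quadratic task $y$, and let $N\to\infty$.*

**(ii)** *The device satisfies*
$$C_y\big(N^{-\alpha N}\big)\longrightarrow\begin{cases}1,&0<\alpha<2,\\ 0,&\alpha>2.\end{cases}$$

**(iii)** *For every $R\ge2$, the model satisfies $\inf_{\sigma>0}C_y^{\rm VAR}(\sigma)\to1$.*

Thus, for each sufficiently large fixed $N$, the formula promises a capacity above $0.99$ at every amplitude, while no mask gives the device more than $O(\sigma^2)$.

**Corollary 1.5.** *In the setting of (ii) and (iii), fix a level $C_0\in(0,1)$. As $\sigma\to0$, the least $N$ for which $C_y(\sigma)\ge C_0$ is*
$$\big(1+o(1)\big)\,\frac{\log(1/\sigma)}{2\log\log(1/\sigma)} .$$
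*The corresponding number for the model stays bounded.*

## 2 Discussion

At a fixed delay, the model approximates the linear response of any design with bounded $\|\mathbf w\|_1\|\mathbf c\|_\infty$ to within $O(d)$; see (B.5). What fails to converge is the optimum. In the model, $N-1$ of the $2N-1$ coefficients of $WM$ are redundant. This shortens its memory, but it also lets a readout cancel the linear response exactly and expose the quadratic one. The device has no such redundancy. The discrepancy is not caused by the linearization of the feedback, since the theorems also apply to kernels that are linear in $x$.

A better connectivity matrix of the same size cannot remove the gap. Consider any stable process $\mathbf x(t)=\mathbf A\mathbf x(t-1)+\boldsymbol\psi(z(t))$ of dimension $N'$ and finite variance. The covariance sequences between its readouts and the past inputs form a space of dimension at most $N'$ that is invariant under deletion of the first term. The squared norms of the projections of the $q^h$ onto this space are therefore nonincreasing and sum to at most $N'$. As in [11], the capacity at lag $h$ is at most $N'/(h+1)$. By Theorem 1.2, a VAR(1) model that reproduces the optimal recall capacities up to $o(1)$, at a fixed kernel and delay, needs dimension at least $(2-o(1))N$.

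Our upper bounds hold for every ridge parameter, but our constructions need readouts of high precision. The threshold amplitude $N^{-2N}$ is far below the amplitudes simulated in [7], so there is no conflict with the agreement reported there. We have not determined the horizon of the device for strong signals, nor the threshold for tasks with off-diagonal or higher order terms.

&nbsp;

# Supplementary material

## A Notation

For a power series $F$ in $q$, we write $F_j$ for its coefficients and $\|F\|$ for their $\ell^2$ norm. This equals the $L^2$ norm on the unit circle. The real series of finite norm form the Hardy space $H^2$. We identify a mask with the step function $c(s)$ on $(0,\tau]$, and powers $\mathbf c^p$ are taken entrywise.

Constants may change from line to line. Those called $K_0$ are absolute, those called $K_f$ depend on $f$ and the input law, and those called $K$ may also depend on $\tau$. None depends on $N$.

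For $|q|\le1$ we have $1-|\beta|\le\operatorname{Re}a\le2$ and $|\operatorname{Im}a|\le1$. Since $(1-\zeta)/a=\int_0^de^{-as}ds$, and the integrand has real part at least $e^{-2}\cos1$,

$$|\zeta|\le1,\qquad \delta\le|\Delta|\le2,\qquad d/30\le|\Lambda|\le d/\delta. \tag{A.1}$$

We fix $r_0\in(1,3/2]$, depending only on $\beta$ and $\tau$, such that $\Delta=1-qe^{-a\tau}$ has no zeros in $|q|\le r_0$.

## B The weak signal expansion and the transfer functions

**The expansion.** The stationary solution of (1) is the fixed point of

$$x\mapsto\int_0^\infty e^{-s}f\big(x(\cdot-s-\tau),I(\cdot-s)\big)\,ds .$$

This map is a contraction in each norm $|||x|||_p:=\sup_s\|x(s)\|_{L^p}$. Likewise, the equation $\dot u=-u+\beta u(\cdot-\tau)+\psi$ has a unique bounded solution $\mathcal G\psi$, and $|||\mathcal G\psi|||_p\le|||\psi|||_p/(1-|\beta|)$.

Let $J:=I/\sigma$, let $\mathcal Q$ be the quadratic Taylor term of $f$ at $(x_0,0)$, and put

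$$u:=\mathcal G(b_1J),\qquad v:=\mathcal G\,\mathcal Q\big(u(\cdot-\tau),J\big).$$

**Lemma B.1.** *For $\|\mathbf c\|_\infty\le1$, the deviation $\hat x=x-x_0$ satisfies*
$$|||\hat x-\sigma u|||_4\le K_f\sigma^2,\qquad |||\hat x-\sigma u-\sigma^2v|||_2\le K_f\sigma^3 .$$

**Proof.** The contraction property gives $|||\hat x|||_8\le K_f\sigma$. We have $\hat x-\sigma u=\mathcal G\psi$, where $\psi$ is the remainder of the first order Taylor expansion of $f$. This remainder is $O(\hat x(\cdot-\tau)^2+I^2)$, which proves the first bound.

Next, $\psi$ differs from $\mathcal Q(\hat x(\cdot-\tau),I)$ by $O(\sigma^3)$ in $L^2$. By the first bound and Hölder's inequality, replacing $\hat x$ with $\sigma u$ inside $\mathcal Q$ costs another $O(\sigma^3)$ in $L^2$. $\square$

**The Green function.** For $s,s'\in[0,\tau]$ define

$$G(s,s';q)=\sum_jG_j(s,s')q^j:=\frac1\Delta\begin{cases}e^{-a(s-s')},&s'\le s,\\ q\,e^{-a(\tau+s-s')},&s'>s.\end{cases} \tag{B.1}$$

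As a function of $s$, it solves $\partial_sG=-aG$ with a unit jump at $s'$, and $G(0,s')=qG(\tau,s')$ for $s'>0$. Write $\psi_t(s):=\psi((t-1)\tau+s)$. Comparing powers of $q$ and using Cauchy's estimate, we obtain

$$(\mathcal G\psi)_t(s)=\sum_{j\ge0}\int_0^\tau G_j(s,s')\psi_{t-j}(s')\,ds',\qquad |G_j|\le Kr_0^{-j}. \tag{B.2}$$

Hence $T_{\mathbf w,\mathbf c}=\sum_iw_iU_i$, where

$$U_i=\int_0^\tau G(id,s';q)\,c(s')\,ds'=\Lambda\Big(\sum_{l\le i}c_l\zeta^{i-l}+q\sum_{l>i}c_l\zeta^{N+i-l}\Big). \tag{B.3}$$

The monomial $w_ic_lX^{N+i-l}$ of $WM$ belongs to $X^NP_0$ when $l\le i$, and to $P_1$ otherwise. This proves (4).

**The model.** The right hand side of (B.3) solves $U_i=\zeta U_{i-1}+a^{-1}(1-\zeta)c_i$ with $U_0=qU_N$. The generating functions of (2) obey the same recursion with $\tilde\zeta$ in place of $\zeta$. A readout of the model is therefore

$$\text{const}+\sum_{p=1}^R\frac{b_p\sigma^p}{p!}\sum_{j\ge0}\big(\widetilde T_{\mathbf w,\mathbf c^p}\big)_j\,\varepsilon(t-j)^p. \tag{B.4}$$

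For $|q|\le1$ and $0\le m\le N$ we have $|\tilde\zeta^m-\zeta^m|\le Kd$ and $|1-q\tilde\zeta^N|\ge1/K$. Moreover, $(1-\zeta)/a$ and $(1-\tilde\zeta)/a$ both equal $d+O(d^2)$. Consequently

$$\|\widetilde T_{\mathbf w,\mathbf c}-T_{\mathbf w,\mathbf c}\|\le Kd\,\|\mathbf w\|_1\int_0^\tau|c|. \tag{B.5}$$

## C Estimates for exponential polynomials

The interpolation arguments of this section are of a type that is classical in transcendence theory. Lemma C.2 is in the spirit of Tijdeman [18].

**Proof of Proposition 1.3.** **(i)** Put $\omega:=\beta d$ and

$$E(q):=P_0(\zeta)+qP_1(\zeta)=\sum_{m=0}^{N-1}(A_m+B_mq)\,e^{\omega mq}.$$

The numbers $e^{md}A_m$ and $e^{md}B_m$ are the coefficients of $WM$. For any polynomial $p(x)=\sum_jp_jx^j$, differentiation of $E$ at $0$ gives

$$\sum_jp_j\,j!\,\omega^{-j}E_j=\sum_m\big(A_m\,p(m)+\omega^{-1}B_m\,p'(m)\big).$$

Let $e_m$ be the Lagrange basis polynomials for the nodes $0,\dots,N-1$. The choices

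$$p=\big(1-2e_m'(m)(x-m)\big)e_m^2\qquad\text{and}\qquad p=(x-m)e_m^2$$

have degree at most $2N-1$ and isolate $A_m$ and $\omega^{-1}B_m$, respectively.

Write $p^\sharp(x):=\sum_j|p_j|x^j$. For $x\ge0$,

$$e_m^\sharp(x)\le\frac{(x+N)^{N-1}}{m!\,(N-1-m)!}\le\frac{2^N(x+N)^{N-1}}{(N-1)!}\le8^Ne^{(x+N)/4}.$$

Since $|e_m'(m)|\le N$, both choices of $p$ satisfy $\sum_j|p_j|j!=\int_0^\infty p^\sharp(x)e^{-x}dx\le K_0^N$. The coefficients of $WM$ thus have $\ell^1$ norm

$$\|WM\|_1\le K_0^N|\omega|^{1-2N}\|E\|.$$

The Mahler measure $\mathsf M$ is multiplicative and satisfies $2^{-\deg P}\|P\|_1\le\mathsf M(P)\le\|P\|_1$ [16]. Hence $\|\mathbf w\|_1\|\mathbf c\|_1\le4^N\|WM\|_1$. Finally, $\|T\|\ge|\omega|\,\|E\|/30$ by (A.1), and (i) follows.

**(ii)** Let $F:=\Delta T$. By (B.1) and (B.3), $|F_j|\le K^{j+1}\|\mathbf w\|_1\|\mathbf c\|_\infty/j!$. We also have $\|F\|\le2\|T\|$ and $T_h=\sum_{k\le h}(1/\Delta)_kF_{h-k}$. For some $k_0=k_0(\beta,\tau)$, the terms with $k>k_0$ contribute at most $\|T\|/4$. Hence $|F_j|\ge\|T\|/K$ for some $j\in[h-k_0,h]$, and the claim follows. $\square$

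**Corollary C.1.** *Let $0<\|\mathbf c\|_\infty\le1$ and $\mathbf w\ne\mathbf 0$. The centered readout $Y$ of the device and its linear part $Y_1:=\sigma b_1\sum_jT_j\varepsilon(t-j)\neq0$ satisfy*
$$\|Y-Y_1\|_{L^2}\le\vartheta\,\|Y_1\|_{L^2},\qquad \vartheta:=K_f\,\sigma\big(K_0/(|\beta|d)\big)^{2N}.$$

**Proof.** Rescale so that $\|\mathbf c\|_\infty=1$ with $\sigma\mathbf c$ unchanged, which can only decrease $\sigma$. Lemma B.1 gives $\|Y-Y_1\|_{L^2}\le K_f\sigma^2\|\mathbf w\|_1$. Now apply Proposition 1.3(i). $\square$

**Lemma C.2.** *Let $p$ be a monic polynomial of degree $n$ with all roots in $[-\Omega,\Omega]$. Every solution of $p(\partial_q)E=0$ satisfies*
$$|E_m|\le\sum_{j<n}\frac{(2\Omega)^{m-j}}{(m-j)!}\,|E_j|\qquad\text{for } m\ge n .$$

**Proof.** We have $m!E_m=(p_m(\partial_q)E)(0)$, where $p_m$ is the remainder of $x^m$ modulo $p$. Write $p_m$ in Newton's form at the roots of $p$. The $k$th divided difference of $x^m$ has modulus at most $\binom mk\Omega^{m-k}$. The coefficient of $x^j$ in the $k$th Newton product has modulus at most $\binom kj\Omega^{k-j}$. Since $\sum_k\binom mk\binom kj=\binom mj2^{m-j}$, the coefficient of $x^j$ in $p_m$ has modulus at most $\binom mj(2\Omega)^{m-j}$. Multiplying by $j!|E_j|/m!$ and summing over $j$ gives the claim. $\square$

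## D Linear tasks

The factorization step below also appears in the theory of linear convolutional networks [13].

**Proof of Theorem 1.1.** The space $\Lambda^{-1}\mathcal V$ is spanned by the functions $e^{\beta dmq}$, $0\le m<N$, and $qe^{\beta dmq}$, $1\le m<N$. These are linearly independent because $\beta\ne0$, so $\dim\mathcal V=2N-1$.

Corollary C.1 is uniform in $\mathbf w$ and $\mathbf c$. Therefore

$$C_y(0^+)=\sup_{\mathbf w,\mathbf c\neq\mathbf 0}\frac{\langle T_{\mathbf w,\mathbf c},L\rangle^2}{\|T_{\mathbf w,\mathbf c}\|^2}\le\|\Pi_{\mathcal V}L\|^2 .$$

An element of $\mathcal V$ is a transfer function if $Z:=(P_1+X^NP_0)/X$, which has degree at most $2N-2$, is a product of two real polynomials of degree at most $N-1$.

- If $N$ is odd, write $Z$ as a product of $N-1$ real factors of degree at most two, and divide them into two equal groups. Every element of $\mathcal V$ is attained.
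- If $N$ is even and $P_1'(0)=0$, then $Z$ is the product of $X$, one factor of degree at most one, and $N-2$ factors of degree at most two. Give each group one of the first two factors and half of the rest. Every element of $\mathcal V'$ is attained.

This proves the statements about the device.

For the model, let $D(q):=(1+ad)^N-q$. This polynomial has degree $N$ and no zeros in $|q|\le1$. We have

$$\widetilde T_{\mathbf w,\mathbf c}=\frac{d\,\tilde\zeta^{\,1-N}\big(P_0(\tilde\zeta)+qP_1(\tilde\zeta)\big)}{D}\ \in\ \widetilde{\mathcal V}:=\{P/D:\deg P<N\},$$

because $1/\tilde\zeta$ is affine in $q$ and $P_1(0)=0$.

By (B.4), the covariances of a readout with the $\varepsilon(t-j)$ are the coefficients of some $F\in\widetilde{\mathcal V}$. By Bessel's inequality, the readout has variance at least $\|F\|^2$. Its covariance with $y$ is $\langle F,L\rangle$, so its squared correlation with $y$ is at most $\|\Pi_{\widetilde{\mathcal V}}L\|^2$. $\square$

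**Proof of Theorem 1.2.** The spaces $\Lambda^{-1}\mathcal V$ and $\Lambda^{-1}\mathcal V'$ are full solution spaces of equations as in Lemma C.2, with $\Omega=|\beta|\tau$. Their orders are $2N-1$ and $2N-2$, respectively.

**(i)** Put $r:=2/|\beta|$. For $|q|\le r$ we have $|ad|\le3<2\pi$ and $\operatorname{Re}a\ge-1$. Hence $d/\Lambda=\Delta\cdot ad/(1-e^{-ad})$ is analytic on this disc and bounded by $K_0re^\tau$. The series $F:=q^hd/\Lambda$ therefore satisfies $|F_j|\le K_0e^\tau r^{1+h-j}$.

Choose $E\in\Lambda^{-1}\mathcal V'$ with the same first $2N-2$ coefficients as $F$. For $m\ge2N-2$, Lemma C.2 gives

$$|E_m-F_m|\le K_0e^\tau r^{1+h-m}e^{2\Omega r}=K_0e^{5\tau}r^{1+h-m}.$$

By (A.1),

$$\|\Lambda E/d-q^h\|\le\delta^{-1}\|E-F\|\le K_0\,\delta^{-1}e^{5\tau}r^{-(2N-3-h)}.$$

Since $\Lambda E/d\in\mathcal V'$, Theorem 1.1 and the monotonicity in $\sigma$ prove (i).

**(ii)** Let $T=\Lambda E\in\mathcal V$ and $n:=2N-1$. Lemma C.2 gives $|E_m|\le e^{4\tau}\|E\|\min(1,2^{n-m})$ for all $m$. On the circle $|q|=r_0$ we therefore have $|E|\le Kr_0^n\|E\|$, and also $|\Lambda|\le Kd$. Since $d\|E\|\le30\|T\|$, Cauchy's estimate yields $|T_h|\le Kr_0^{n-h}\|T\|$. This proves (ii) with $\kappa=r_0^{-2}$.

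**(iii)** The function $\mathcal B:=q^ND(1/q)/D(q)$ is a Blaschke product of degree $N$, so $\mathcal BH^2$ has codimension $N$. For $F\in H^2$ and $\deg P<N$, the product $\langle\mathcal BF,P/D\rangle$ is the value at $0$ of $Fq^NP(1/q)/D$, which vanishes. Hence $\widetilde{\mathcal V}=(\mathcal BH^2)^\perp$ and

$$m_j:=\|\Pi_{\widetilde{\mathcal V}}\,q^j\|^2=1-\sum_{k\le j}\mathcal B_k^2 .$$

These numbers are nonincreasing and sum to $N$.

On $|q|=1/2$ we have $|D(q)|\ge1/2$ and $|D(1/q)|\le(1+3d)^N+2\le3e^{3\tau}$. Parseval's identity on that circle gives $1-m_j\le36e^{6\tau}4^{j-N}$. Therefore

$$(h-N+1)\,m_h\le\sum_{j\ge N}m_j=\sum_{j<N}(1-m_j)\le\int_0^\infty\min\big(1,36e^{6\tau}4^{-x}\big)\,dx\le5\tau+4 .$$

Theorem 1.1 gives $C_h^{\rm VAR}(\sigma)\le m_h$, which completes the proof. $\square$

## E Nonlinear tasks

**Proof of Theorem 1.4(i).** In Corollary C.1, $Y_1$ is uncorrelated with $y$. If $\vartheta\le1/2$, the correlation of $Y$ with $y$ has modulus at most $\vartheta/(1-\vartheta)\le2\vartheta$. If $\vartheta>1/2$, the bound $2\vartheta$ holds trivially. $\square$

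This also proves the case $\alpha>2$ of (ii). For the remaining statements we construct one mask and many readouts that suppress the linear response and retain the quadratic one.

### E.1 Construction of the mask

Fix $\tau$ and $\alpha'\in(0,2)$, and let $N$ be large. We treat the device and the model together, by means of a quadrature rule on $[0,1]$ with nodes $g_1,\dots,g_n$ and positive weights $\omega_1,\dots,\omega_n$.

- For the device, we use the Gauss–Legendre rule with $n:=\lfloor\alpha'N/2\rfloor$ nodes. Its nodes lie in $(0,1)$ and it is exact in degrees below $2n$.
- For the model, we take $n=1$ and $g_1=\omega_1=1$.

Define

$$\ell(X):=\sum_k\frac{\omega_k(X-1)}{1+g_k(X-1)},\qquad \varphi:=\frac{1+\ell/d}{\beta},\qquad B(X):=\prod_k\big(1+g_k(X-1)\big),\qquad A:=B\varphi .$$

Then $A$ is a polynomial of degree at most $n$. For the model, $\ell(\tilde\zeta)=-ad$, so $\varphi(\tilde\zeta)=q$ exactly.

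For the device, $\ell$ is the classical Padé approximant [3] of $\log X=\int_0^1\frac{X-1}{1+g(X-1)}\,dg$. Expanding in powers of $X-1$ gives $|\ell(X)-\log X|\le2|X-1|^{2n+1}$ for $|X-1|\le1/2$. For $|q|\le1$ we have $|\zeta-1|\le2d$ and $\log\zeta=-ad$, so

$$|\varphi(\zeta)-q|\le K(2d)^{2n}. \tag{E.1}$$

**Lemma E.1.** *For large $N$, the polynomial $S:=X^NA-B$ factors as $S=K_1N\cdot VM$, where $K_1>0$ does not depend on $N$ and:*

**(a)** *$V$ has degree $n+1$ and is the probability generating function of a sum of $n$ independent variables with values in $\{0,1,2\}$.*

**(b)** *$M=\sum_lc_lX^{N-l}$, where $|c_l|\le N^{-l/N}$ and $\sum_lc_l^2\ge N/(K\log N)$.*

**Proof.** **Step 1: negative zeros of $S$.** The zeros of $B$ are $p_k=1-1/g_k\le0$. The residues of $\varphi$ there are $-\omega_k/(g_k^2\beta d)$, all of one sign. When $n\ge2$, the $p_k$ are negative and the values $S(p_k)=p_k^NB'(p_k)\operatorname{Res}_{p_k}\varphi$ alternate in sign. We may thus choose zeros $\nu_1,\dots,\nu_{n-1}$ of $S$ that strictly interlace the $p_k$. Put

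$$V_-(X):=\prod_k\frac{X-\nu_k}{1-\nu_k},$$

with $V_-=1$ if $n=1$.

Let $X_*:=e^{2\pi i/3}$. For $X$ near $X_*$, the function $\psi(p):=\log|(X-p)/(1-p)|$ vanishes at $-\infty$. It has uniformly bounded variation on $(-\infty,0]$, since $\psi'(p)=\operatorname{Re}\frac{X-1}{(X-p)(1-p)}$. By interlacing, $\log|B/V_-|=\sum\psi(p_k)-\sum\psi(\nu_k)$ is uniformly bounded. That is,

$$1/K\le|B(X)/V_-(X)|\le K\qquad\text{near }X_*. \tag{E.2}$$

**Step 2: a complex zero.** Near $X_*$, the function $\ell$ converges uniformly to $\ell_\infty=\log X$ for the device, because the quadrature measures converge weakly to Lebesgue measure. For the model, $\ell=\ell_\infty=1-1/X$. In both cases $\ell_\infty(X_*)\neq0$.

Choose $X_N\to X_*$ with $X_N^N=\beta d/\ell_\infty(X_*)$, and substitute $X=X_Ne^{w/N}$. The equation $X^N\varphi(X)=1$ becomes

$$e^w\,\frac{d+\ell(X)}{\ell_\infty(X_*)}=1 .$$

The left hand side tends to $e^w$ locally uniformly. By Hurwitz's theorem, $S$ has a zero $\chi\to X_*$ such that $N|\chi|^N$ tends to a positive limit. In particular, $1-|\chi|\le K(\log N)/N$.

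Set $V:=V_-\cdot(X-\chi)(X-\bar\chi)/|1-\chi|^2$. Since $\nu_k<0$ and $\operatorname{Re}\chi<0$, each real factor has nonnegative coefficients that sum to one. This proves (a).

**Step 3: the upper bound in (b).** The zeros $\nu$ of $V$ are simple, and $B(\nu)=\nu^NA(\nu)$ at each of them. With $\rho_\nu:=A(\nu)/V'(\nu)$,

$$\frac AV=\sum_\nu\frac{\rho_\nu}{X-\nu},\qquad \frac BV=\sum_\nu\frac{\rho_\nu\nu^N}{X-\nu}. \tag{E.3}$$

It follows that

$$\frac SV=\sum_{l=1}^Nc_l^0X^{N-l},\qquad c_l^0=\sum_\nu\rho_\nu\nu^{l-1}.$$

By (E.2), $|\rho_\chi\chi^N|=|B(\chi)/V'(\chi)|\le K$, so $|\rho_\chi|\le KN$. The same holds for $\bar\chi$. The numbers $\rho_{\nu_k}=\nu_k^{-N}B(\nu_k)/V'(\nu_k)$ all have the same sign, because both $B(\nu_k)$ and $V'(\nu_k)$ alternate.

Evaluate (E.3) at $X=1$, where $A=1/\beta$ and $B=V=1$. No cancellation occurs among the real zeros, so

$$\sum_\nu\frac{|\rho_\nu|}{1+|\nu|}\le KN,\qquad \sum_\nu\frac{|\rho_\nu||\nu|^N}{1+|\nu|}\le K .$$

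By Hölder's inequality, the same sum with the power $|\nu|^l$ is at most $KN^{1-l/N}$ for $0\le l\le N$. Adding the bounds for $l-1$ and $l$ gives $|c_l^0|\le K_1N^{1-l/N}$. We define $c_l:=c_l^0/(K_1N)$.

**Step 4: the lower bound in (b).** Evaluate $S/V=(X^N\varphi-1)B/V$ at the point $\chi/|\chi|$ of the unit circle. There $|\varphi|\ge N/K$, and $|B/V|\ge N/(K\log N)$ by (E.2) and Step 2. Hence $\sum_l|c_l|\ge N/(K\log N)$.

On the other hand, Step 3 gives $\sum_l|c_l|^{2/3}\le2N/\log N$. Hölder's inequality

$$\sum_l|c_l|\le\Big(\sum_lc_l^2\Big)^{1/4}\Big(\sum_l|c_l|^{2/3}\Big)^{3/4}$$

completes the proof. $\square$

### E.2 Proof of Theorem 1.4(ii), (iii) and of Corollary 1.5

Given $\alpha<2$, choose $\alpha'\in(\alpha,2)$ and use the mask of Lemma E.1. Put $\mu:=\int_0^\tau c^2$. By (b),

$$|c(s)|\le N^{-s/\tau},\qquad \int_0^\tau|c|\le\frac{\tau}{\log N},\qquad \mu\ge\frac1{K\log N}. \tag{E.4}$$

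In particular, the probability measures $c(s)^2ds/\mu$ converge to the point mass at $0$.

**The linear response.** Consider the readouts $W=X^kV$ with $1\le k\le N-n-1$. For these, (3) holds with $P_0=X^kA/(K_1N)$ and $P_1=-X^kB/(K_1N)$. By (4),

$$T_{\mathbf w,\mathbf c}=\frac{\Lambda\,\zeta^kB(\zeta)\,\big(\varphi(\zeta)-q\big)}{K_1N}.$$

Since $|B(\zeta)|\le1$ on the unit disc, (E.1) and the identity $\varphi(\tilde\zeta)=q$ give, respectively,

$$\|T_{\mathbf w,\mathbf c}\|\le K(2d)^{2n}\ \text{ for the device},\qquad \widetilde T_{\mathbf w,\mathbf c}=0\ \text{ for the model}. \tag{E.5}$$

**The quadratic response.** By (a), $\mathbf w$ is a probability vector with variance at most $n$ and mean $k+V'(1)$, where $0\le V'(1)\le n+1$. It suffices to show that every subsequence of values of $N$ has a further subsequence along which the theorem holds. We may therefore assume that $dV'(1)\to s_*$.

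For each $s$ in the interval $\mathcal J:=(s_*,\,s_*+(1-\alpha'/2)\tau)\subset(0,\tau)$, the choice $k=\lfloor(s-s_*)/d\rfloor$ is admissible for large $N$. The measure with mass $w_i$ at $id$ then converges to the point mass at $s$. The function $G$ is bounded, and it is continuous at $(s,0)$ uniformly in $|q|\le1$. By (B.3),

$$T_{\mathbf w,\mathbf c^2}/\mu\longrightarrow\Psi_s:=e^{-as}/\Delta\qquad\text{in }H^2 . \tag{E.6}$$

By (B.5), $\widetilde T_{\mathbf w,\mathbf c^2}/\mu$ has the same limit.

The closed span of the $\Psi_s$, $s\in\mathcal J$, contains their derivatives $(-a)^m\Psi_s$ in $s$. Since $\beta\ne0$, it contains every polynomial multiple of $\Psi_s$. Both $\Psi_s$ and $1/\Psi_s$ are bounded on the unit disc, so this span is all of $H^2$.

**The device.** By (B.2) and (E.4), $|||u|||_4\le K/\log N$. The source that defines $v$ consists of $\tfrac12b_2J^2$ and of multiples of $Ju(\cdot-\tau)$ and $u(\cdot-\tau)^2$. The $L^2$ norms of the last two terms have integral at most $K/\log^2N$ over a period. By (B.2), they contribute $O(1/\log^2N)=o(\mu)$ to the readout of $v$.

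Now set $\sigma=N^{-\alpha N}$. Since $2n\ge\alpha'N-2$, we have $(2d)^{2n}=o(\sigma\mu)$. We also have $\sigma=o(\mu)$. Lemma B.1, (E.5), and (E.6) then show that the centered readout $Y$ satisfies

$$\frac{2Y}{b_2\sigma^2\mu}\longrightarrow\sum_{j\ge0}(\Psi_s)_j\big(\varepsilon(t-j)^2-1\big)\qquad\text{in }L^2 . \tag{E.7}$$

The variables $\varepsilon(t-j)^2-1$ are orthogonal and have the same nonzero norm. Given the task $y$, approximate $\sum_jQ_jq^j$ in $H^2$ by a finite linear combination of the $\Psi_s$. The corresponding readouts all use the same mask, so we may take the same combination of them. By (E.7), its limiting correlation with $y$ is as close to one as we wish. This proves (ii).

**The model.** Fix $N$ first and let $\sigma\to0$. By (B.4) and (E.5), the left hand side of (E.7), formed with the model's readout, converges to

$$\sum_j\big(\widetilde T_{\mathbf w,\mathbf c^2}/\mu\big)_j\big(\varepsilon(t-j)^2-1\big).$$

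Now let $N\to\infty$. The same approximation argument shows that $\lim_{\sigma\to0}C_y^{\rm VAR}(\sigma)$ tends to one. By monotonicity, this limit in $\sigma$ is the infimum over $\sigma>0$. This proves (iii).

**The corollary.** If $C_y(\sigma)\ge C_0$, part (i) with $d=\tau/N$ forces

$$2N\log N+O(N)\ge\log(1/\sigma).$$

Conversely, for any $\alpha<2$ and all small $\sigma$, part (ii) and monotonicity show that $\alpha N\log N\ge\log(1/\sigma)$ is sufficient. Inverting these two relations gives the stated asymptotics. The statement about the model follows from (iii). $\square$
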